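# Score-Based Generative Models Pay an Exact Price for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model (SGM) returns only training examples whenever an exponential moment $L_{\exp}$ of its drift error is finite (Pidstrigach, 2022). We determine how fast this moment must diverge for the model to generalize. Truncate it at noise level $t$. In dimension at least two, among all drifts that generate the data distribution, the smallest possible limit superior of $\log L_{\exp}(t)/\sqrt{2t^{-1}\log\log t^{-1}}$ equals the largest distance from a point of the data manifold to the training set. For early-stopped samplers, the optimal trade-off between $L_{\exp}$ and the probability of a novel sample is an error function. We also show that an SGM has exactly the support of the data under errors far beyond Novikov's condition, including every relative error below 100%. Finally, an integral test decides which losses on noised data keep the sampler on the manifold. No smoothness of the data is needed.

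## 1 Introduction

Score-based generative models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) are trained towards a target that they should not reach. The exact minimizer of their loss reproduces the training set $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$. What one wants is the data distribution $\mu_{\rm data}$, whose support $\mathcal M$ we call the *data manifold*. This work computes how much error it takes to get from one to the other.

Let $\pi$ be a reference measure with support $\mathcal S$. It can be $\mu_{\rm data}$ or the uniform measure $\hat\mu_{\rm data}$ on $\mathcal X$. The *forward process* is $X_t=X_0+W_t$, where $X_0\sim\pi$ and $W$ is a Brownian motion. Its densities are $p_t$. Given an approximation $s$ of the score $\nabla\log p_t$, the *reverse SDE* is
$$
Y_t=Y_T+\int_t^T s(Y_\tau,\tau)\,d\tau+B_{T-t},\qquad Y_T\sim\mu_{\rm prior}. \tag{1}
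$$
We index it by the noise level, so $t$ decreases from $T$ to $0$. If $Y_0=\lim_{t\to0}Y_t$ exists almost surely, we call its law $\mu_{\rm sample}$ and say that $s$ *generates* it. With the drift error $e=s-\nabla\log p_t$, put
$$
L_{\exp}(t)=\mathbb E\exp\Big(\frac12\int_t^T\|e(X_\tau,\tau)\|^2\,d\tau\Big).
$$
Like the training loss, this quantity only evaluates the model on noised data.

Pidstrigach (2022) proved that $\mu_{\rm sample}$ is equivalent to $\pi$ if $L_{\exp}(0)<\infty$, which is Novikov's condition. For $\pi=\mu_{\rm data}$ the model then detects the manifold, and for $\pi=\hat\mu_{\rm data}$ it memorizes. That work recommends keeping $L_{\exp}$ infinite during training, and asks how the Girsanov weights relate to the loss and to generalization. But $L_{\exp}(0)$ is already infinite when the error $\sqrt t\,e$ in the predicted noise has constant size, however small. The criterion then says nothing.

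Later work allows larger errors, provided they are bounded pointwise. Li et al. (2025) show that distributions whose own scores have error $o(1/t)$ concentrate on a smooth manifold. Closest to our results, Alieva et al. (2026) prove that (1) converges to a compact $C^2$ manifold if the data density is bounded above and below and $\|e\|\le\kappa\|\nabla\log p_t\|$ with $\kappa<1/2$. They also obtain rates, and treat noisier samplers as well as a discretization for which $\kappa<1$ suffices. Chandramoorthy and de Clercq (2025) study infinitesimal perturbations, and De Bortoli (2022) gives Wasserstein bounds for small errors. These works do not determine the error needed to generalize.

A natural guess is that a sample at distance $r$ from $\mathcal X$ needs $\|e\|\approx r/t$, and hence $\log L_{\exp}(t)\approx r^2/(2t)$. This is far too large. The right quantity is
$$
\mathcal R(s)=\limsup_{t\to0}\frac{\log L_{\exp}(t)}{\sqrt{2t^{-1}\log\log t^{-1}}}.
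$$

**Main result.** *Let $d\ge2$, let $\mathcal M$ be compact, and measure the error against the score of $\hat\mu_{\rm data}$. Then*
$$
\min\{\mathcal R(s):\ s\text{ generates }\mu_{\rm data}\}=\max_{y\in\mathcal M}\ \min_{i}\|y-x_i\|.
$$

**Corollary 1.** *Let $\pi=\hat\mu_{\rm data}$.*

1. *A convergent sampler with $\mathcal R(s)=0$ returns a training example almost surely. This holds even if $L_{\exp}(t)$ grows like $\exp(C/\sqrt t)$.*
2. *Let $d\ge2$ and $\alpha>1/2$. Every compactly supported distribution is generated exactly by drifts with arbitrarily small training loss $\int_0^Tt^\alpha\,\mathbb E\|e(X_t,t)\|^2dt$.*

The second part includes the common weighting $\alpha=1$. A small training loss together with an infinite $L_{\exp}$ therefore does not determine whether the model generalizes. What limits novelty is the rate at which $L_{\exp}$ diverges.

Section 2 fixes the setting and introduces the Girsanov weights. Section 3 contains both halves of the main result and its version for early stopping. Section 4 turns to the detection of the manifold. The proofs are in Appendix B.

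## 2 The reverse SDE and its Girsanov weights

The *denoiser* of the model is $D=y+t\,s(y,t)$. The exact denoiser is $D^*=\mathbb E[X_0\mid X_t=y]$. We assume the following throughout.

**Assumption 1.** The set $\mathcal S$ is compact. The drift $s$ is Borel and $\|D\|\le C(1+\|y\|)$. The prior has a positive density and a finite second moment.

The Ornstein–Uhlenbeck process is a rescaled and time-changed Brownian motion. Our results therefore cover it, with $1/t$ read as the signal-to-noise ratio.

We use the coordinates of stochastic localization (Eldan, 2013; Montanari, 2023). Put $u=1/t$, $u_0=1/T$ and $V_u=uY_{1/u}$, and regard denoisers as functions of $(z,u)=(uy,u)$. Then (1) becomes
$$
dV_u=D(V_u,u)\,du+dB_u \tag{2}
$$
with a new Brownian motion $B$. The sample is $\lim_{u\to\infty}V_u/u$.

Let $\mathbb Q$ be the law of (2) and $\mathbb P$ its law for $D=D^*$, both with prior $p_T$. Under $\mathbb P$, the process $V_u/u$ is the forward process at time $1/u$. Define
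$$
\delta=D-D^*,\qquad A_u=\int_{u_0}^u\|\delta\|^2du',\qquad M_u=\int_{u_0}^u\delta\cdot dB .
$$
The Girsanov weights on the natural filtration $\mathcal F_u$ are $Z_u=d\mathbb Q/d\mathbb P=\exp(M_u+A_u/2)$. Since $\|e\|^2|dt|=\|\delta\|^2du$,
$$
\ell(u):=\log L_{\exp}(1/u)=\log\mathbb E_{\mathbb P}\,e^{A_u/2}=\log\mathbb E_{\mathbb Q}\,e^{-M_u}. \tag{3}
$$
In the last expression the energy $A_u$ has cancelled. Only a martingale is left, and this is why the natural guess fails.

Write $M_u=-\beta(A_u)$ for a $\mathbb Q$-Brownian motion $\beta$, and let $\beta^*$ be its running maximum.

**Lemma 1.** *For all $a,x>0$,*
$$
\mathbb Q\big(\beta^*(A_u)\ge\ell(u)+x\big)\le e^{-x},\qquad
\mathbb Q(A_u\ge a)\le e^{-x}+\operatorname{erf}\Big(\frac{\ell(u)+x}{\sqrt{2a}}\Big).
$$

**Lemma 2.** *If $F$ is $\mathcal F_u$-measurable, $0<\varepsilon\le1$ and $x>0$, then*
$$
\mathbb Q\Big(F>\frac{1+\varepsilon}2A_u+\frac{2x}\varepsilon\Big)\le(1+\mathbb E_{\mathbb P}e^F)\,e^{-x}.
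$$

The link between the constant $1/2$ in Novikov's condition and boundary crossings of Brownian motion is classical. It was used to sharpen criteria for uniform integrability (Novikov, 1980; Cherny and Shiryaev, 2001). We use it where uniform integrability fails, to locate the samples.

## 3 The price of generalization

### 3.1 No model pays less

**Theorem 1.** *For every $\pi$ and every drift $s$, almost surely*
$$
\liminf_{t\to0}\operatorname{dist}(Y_t,\mathcal S)\le\mathcal R(s).
$$
*In particular, if $s$ generates $\mu_{\rm sample}$, then its support lies within distance $\mathcal R(s)$ of $\mathcal S$.*

For $\pi=\hat\mu_{\rm data}$, this bounds how novel a sample can be. For $\pi=\mu_{\rm data}$, it bounds how far a sample can lie from the manifold.

### 3.2 Every distribution is available at this price

Put $\varphi(u)=\sqrt{2u\log\log(u+\mathrm e)}$.

**Theorem 2.** *Let $d\ge2$ and $\pi=\hat\mu_{\rm data}$. Let $\nu$ be a compactly supported probability measure and $r=\max_{y\in\operatorname{supp}\nu}\operatorname{dist}(y,\mathcal X)$. For every prior and every $t_1>0$ there is a drift $s(y,t)$ with bounded denoiser such that*

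1. *$s$ generates $\nu$;*
2. *$\mathcal R(s)=r$, and $\log L_{\exp}(t)\le(2r+3)\varphi(1/t)$ for all $t$;*
3. *$s$ is the exact empirical score for $t\ge t_1$.*

Theorems 1 and 2 give the main result. The optimal drift differs from the empirical score only inside thin tubes. Equation (3) suggests switching off the error whenever $-M_u$ grows too large. A drift $s(y,t)$ cannot remember $M_u$, so the tubes are arranged to let the position of the sampler serve as this memory.

### 3.3 Early stopping

In practice the sampler stops at a small positive noise level. The threshold then becomes a curve.

**Theorem 3.** *Let $\mu_{\rm prior}=p_T$ and $c,r>0$. Let $P(t)$ be the supremum of $\mathbb Q(\operatorname{dist}(Y_t,\mathcal S)\ge r)$ over all drifts with $\log L_{\exp}(t)\le c/\sqrt t$. Then*
$$
\limsup_{t\to0}P(t)\le\operatorname{erf}\Big(\frac{c}{\sqrt2\,r}\Big).
$$
*For $\pi=\hat\mu_{\rm data}$, the limit exists and equality holds.*

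## 4 Detecting the manifold beyond Novikov's condition

### 4.1 Equality of the supports

Theorem 1 does not say that the sampler converges, or that it covers all of $\mathcal S$. Both hold slightly below the threshold. They also follow from a condition on each noise level separately.

**Theorem 4.** *Assume that one of the following holds as $t\to0$.*

* (a) *$\log L_{\exp}(t)=O\big(t^{-1/2}(\log t^{-1})^{-p}\big)$ for some $p>1$.*
* (b) *$\log\mathbb E\exp\big(\lambda t\|e(X_t,t)\|^2\big)=O(t^{-\gamma})$ for some $\lambda>1/2$ and $\gamma<1$.*

*Then $Y_t$ converges almost surely and $\operatorname{supp}\mu_{\rm sample}=\mathcal S$.*

Under these conditions $\mathbb P$ and $\mathbb Q$ may be mutually singular.

**Corollary 2.** *The conclusion of Theorem 4 holds if*
$$
\|e(y,t)\|\le\kappa\|\nabla\log p_t(y)\|+Ct^{-1+\varepsilon}
$$
*for some $\kappa<1$ and $\varepsilon>0$. It can fail for $\kappa=1$.*

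For the SDE (1), this raises the tolerance $1/2$ of Alieva et al. (2026) to its optimal value. It also removes their assumptions on the manifold and the density, and shows that no part of the support is lost.

### 4.2 Which losses detect the manifold

Consider losses $\mathbb E\,\Phi(\sqrt t\,\|e(X_t,t)\|)$ of the error in the predicted noise. We say that $\Phi$ *detects* $\mathcal S$ if $\operatorname{dist}(Y_t,\mathcal S)\to0$ in probability for every model with bounded denoiser whose loss is bounded in $t$.

**Theorem 5.** *Let $\Phi(x)=\exp\big(\tfrac12(1+\omega(x))x^2\big)$ be nondecreasing, where $\omega:[0,\infty)\to[0,\infty)$ is nonincreasing. For every $\pi$,*
$$
\Phi\text{ detects }\mathcal S\quad\Longleftrightarrow\quad\int_1^\infty\frac{\omega(x)}x\,dx=\infty .
$$

The answer does not depend on the data. Since $e^{x^2/2}$ fails the test, so does every loss that it dominates, including the mean squared error.

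## 5 Broader impact

A diverging error against the empirical score is not evidence that a model protects its training data. Theorem 1 shows that such a model may still copy a training example with probability one.

## 6 Conclusion

We found the exact rate at which the exponential drift error must diverge for an SGM to generate a given distribution from a given training set. The rate depends on the two only through one distance. We also found much weaker conditions for an SGM to have the support of the data.

The results concern the reverse SDE in continuous time. They do not cover deterministic samplers or forward processes with momentum. The drift of Theorem 2 is only Borel and is built from knowledge of $\nu$, so it is not a learning algorithm. We do not know whether Theorem 2 holds for $d=1$.

## A Stochastic prerequisites

For the first two items see Karatzas and Shreve (1991).

**Girsanov's theorem.** For Borel drifts of linear growth, (2) has a weak solution that is unique in law and Markov. On finite horizons, its law is equivalent to that of a Brownian motion with the same initial law. Replacing the prior by an equivalent one does not change the null sets of the whole path. We may therefore use the prior $p_T$ in Theorems 1, 4 and 5.

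**Brownian motion.** Every continuous local martingale is a Brownian motion run at its quadratic variation, possibly on an enlarged space. For a Brownian motion $\beta$, the probability that $\beta^*(a)<x$ is $\operatorname{erf}(x/\sqrt{2a})$. The process $\beta^*-\beta$ has the law of $|\beta|$. The law of the iterated logarithm states that $\limsup_{a\to\infty}\beta(a)/\varphi(a)=1$ almost surely.

**Entropy.** The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_u$ is $E(u)=\frac12\mathbb E_{\mathbb Q}A_u<\infty$. For $\mathcal F_u$-measurable $F\ge0$,
$$
\mathbb E_{\mathbb Q}F\le E(u)+\log\mathbb E_{\mathbb P}e^F. \tag{4}
$$

**Markovian projection** (Gyöngy, 1986; Brunick and Shreve, 2013). Let $dV=D_u\,du+dB$ with $D_u$ bounded and adapted. There is a Borel version $\bar D(z,u)$ of $\mathbb E[D_u\mid V_u=z]$. The solution of (2) with drift $\bar D$ and the same initial law has the same marginals as $V$.

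**The exact sampler.** Started from $z$ at time $u'$, the solution of (2) with drift $D^*$ can be written as
$$
V_u=z+(u-u')X+W_{u-u'}. \tag{5}
$$
Here $X\in\mathcal S$ is drawn from the posterior at $(z,u')$, independently of the Brownian motion $W$, and $D^*(V_u,u)=\mathbb E[X\mid V_u]$.

## B Proofs

### B.1 Proofs of the theorems

#### B.1.1 Theorem 1

*Proof.* Write $d_u=\operatorname{dist}(V_u/u,\mathcal S)$. Under $\mathbb P$ we have $d_u\le\|W_{1/u}\|$. Hence $F=\frac{1-\varepsilon}2ud_u^2$ satisfies $\mathbb E_{\mathbb P}e^F\le\varepsilon^{-d/2}$, and Lemma 2 gives
$$
\mathbb Q\big((1-\varepsilon)ud_u^2>(1+\varepsilon)A_u+4x/\varepsilon\big)\le(1+\varepsilon^{-d/2})e^{-x}. \tag{6}
$$
Apply (6) and Lemma 1 at integers $u$ with $x=2\log u$. By Borel–Cantelli, almost surely
$$
\liminf_u A_u/u\ge\liminf_u d_u^2,\qquad \beta^*(A_u)\le\ell(u)+2\log u\ \text{ for all large integers }u .
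$$
Suppose that $\liminf d_u>\rho>0$ with positive probability. On this event, $\beta^*(\rho^2u)\le\ell(u)+2\log u$ for all large integers $u$. Since $\beta^*$ is monotone, the law of the iterated logarithm gives $\limsup\beta^*(\rho^2u)/\varphi(u)\ge\rho$ along the integers. Hence $\rho\le\mathcal R(s)$. ∎

#### B.1.2 Theorem 2

We first describe the tubes. A *move* is a pair of points $(a_k,b_k)$. Put
$$
c_k=2b_k-a_k,\qquad\zeta_k(\sigma)=a_k+(\sigma-1)c_k\quad(1\le\sigma\le2).
$$
A finite family of moves is *generic* if:

* each $a_k$ has a unique nearest training point;
* the distances from each $b_k$ to the training points are positive and distinct;
* for $k\ne l$, we have $\zeta_k(\sigma)\ne\zeta_l(\sigma)$ for all $\sigma\in(1,2]$;
* for $k\ne l$, no training point is collinear with $b_k,b_l$ or with $c_k,c_l$.

Since $d\ge2$, for fixed $(a_k)$ the last three conditions hold for almost every $(b_k)$.

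Let $x_{(k)}$ be the training point nearest to $b_k$. Put $r_k=\|b_k-x_{(k)}\|$ and $v_k=(b_k-x_{(k)})/r_k$. Given $U,K\ge1$ and $\varepsilon>0$, define
$$
z_k(u)=\begin{cases}U\zeta_k(u/U),&U\le u\le2U,\\ ub_k,&u>2U,\end{cases}
\qquad\Gamma(u)=\sqrt U\,\big[2K+(1+\varepsilon)\varphi(u/U)\big].
$$
The *tube* $\mathcal T_k$ consists of the points $(z,u)$ for which $\xi=z-z_k(u)$ satisfies
$$
\begin{aligned}
&\|\xi\|\le K\sqrt U&&\text{if }U\le u\le2U,\\
&\|\xi\|\le u^{2/3}\quad\text{and}\quad-\Gamma(u)\le v_k\cdot\xi\le K\sqrt U&&\text{if }u>2U .
\end{aligned}
$$
The *envelope* $\bar\delta(z,u)$ is the largest value of $\|\dot z_k(u)-D^*(z,u)\|$ over the tubes that contain $(z,u)$. It is zero outside the tubes.

**Lemma 3.** *Fix a generic family, $K$ and $\varepsilon$. There is a constant $C$ such that for all large $U$, every error with $\|\delta\|\le\bar\delta$ on $\{u\ge U\}$ satisfies*
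$$
\ell(u)\le\ell(U)+C\sqrt u+(1+\varepsilon)(\max_kr_k)\sqrt U\,\varphi(u/U),\qquad u\ge U .
$$

*Proof of Theorem 2.* We build a sampler with memory and then remove the memory.

*Step 1: the stages.* Draw a goal $Y^*\sim\nu$, independently of the prior and of $B$. Let $g_j$ be a Borel map from $\operatorname{supp}\nu$ to a finite subset of it, with $\|g_j(y)-y\|\le2^{-j}$. Stage $0$ runs the exact sampler, and $S_0=\mathcal X$.

Stage $j\ge1$ lasts from $U_j$ to $U_{j+1}$. It has one move for each pair $(a,g)\in S_{j-1}\times\operatorname{range}(g_j)$. This move starts at $a$ and ends within $2^{-j}$ of $g$. Choose the endpoints so that the family is generic, and let $S_j$ consist of $\mathcal X$ and these endpoints. The tubes have parameters $U=U_j$, $K=K_j$ and $\varepsilon=2^{-j}$.

At time $U$, let $a\in S_{j-1}$ be nearest to $V_U/U$, and select the move $k=(a,g_j(Y^*))$. Write $\xi_u=V_u-z_k(u)$. The stage *fails* at the first time $\tau\ge U$ at which a constraint defining $\mathcal T_k$ is violated, other than the upper bound on $v_k\cdot\xi$ after time $2U$. Before $\tau$, use the drift $D_u=\dot z_k$ inside $\mathcal T_k$ and $D^*$ outside. After $\tau$, use $D^*$ until the next stage.

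This drift is adapted and bounded uniformly in $j$, so the process exists by Girsanov's theorem. Its error never exceeds the envelope.

*Step 2: failures are rare.* We choose $K_j$ and then $U_j$ inductively. The induction hypothesis is that, if stage $j-1$ is run forever, then $\operatorname{dist}(V_u,uS_{j-1})/\sqrt u$ is tight as $u\to\infty$. For stage $0$ this follows from (5).

Choose $K$ such that each of the following events has probability less than $2^{-j}$, the first one for all large $u$:
$$
\operatorname{dist}(V_u,uS_{j-1})>\tfrac K2\sqrt u,\qquad
\max_{\sigma\le1}\|W_\sigma\|\ge\tfrac K2,\qquad
\sup_{a\ge0}\big(|\beta(a)|-(1+\varepsilon)\varphi(a)\big)\ge K .
$$
Here $W$ and $\beta$ are standard Brownian motions. For large $U$, failure by time $2U$ then has probability at most $2\cdot2^{-j}$.

Between $2U$ and $\tau$,
$$
d\xi_u=(D^*-b_k)\,\mathbf 1\{v_k\cdot\xi_u>K\sqrt U\}\,du+dB_u,\qquad D^*-b_k=-r_kv_k+O(e^{-cu}). \tag{7}
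$$
Looking back to the last time at which the indicator was active, we get
$$
v_k\cdot\xi_u\ge-K\sqrt U-\max_{2U\le u'\le u}v_k\cdot(B_{u'}-B_u).
$$
As a process, the maximum has the law of $\sqrt U\,|\beta(u/U-2)|$. So $v_k\cdot\xi$ reaches $-\Gamma$ with probability at most $2^{-j}$.

The drift in (7) is nonpositive along $v_k$, and for large $U$ its orthogonal part integrates to at most $1$. Therefore
$$
\|\xi_u\|\le2K\sqrt U+1+3\max_{2U\le u'\le u}\|B_{u'}-B_{2U}\|. \tag{8}
$$
For large $U$, the right side ever reaches $u^{2/3}$ with probability at most $2^{-j}$. In total, stage $j$ fails with probability at most $4\cdot2^{-j}$.

The induction hypothesis for stage $j$ follows from (8) on $\{\tau=\infty\}$ and from (5) on $\{\tau<\infty\}$. We also require that $U_j>2U_{j-1}$, that $K_jU_j^{-1/2}+U_j^{-1/3}\le2^{-j}$, and that distinct points of $S_{j-1}$ are more than $2U_j^{-1/3}$ apart.

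If stage $j-1$ has not failed, the next move starts at the endpoint of the previous one. Both ends of the new move are then within $4\cdot2^{-j}$ of $Y^*$. By Borel–Cantelli only finitely many stages fail, so $V_u/u\to Y^*$ almost surely.

*Step 3: the price.* Let $\bar\ell$ be defined by the $\mathbb P$-expectation in (3), with the envelope of the current stage in place of $\|\delta\|$. Put $\rho_j=(r+2^{-j})(1+2^{-j})$.

By Lemma 3 for stage $j-1$, we have $\bar\ell(U_j)\le(\rho_{j-1}+2^{-j})\varphi(U_j)$ if $U_j$ is large. For $j=1$ the left side is zero. Moreover,
$$
\sup_{u\ge U}\frac{\varphi(U)+\sqrt U\,\varphi(u/U)}{\varphi(u)}\to1\qquad(U\to\infty).
$$
Indeed, fix $R$. For $u\le RU$, the second summand is negligible. For $u\ge RU$, the two summands contribute at most $R^{-1/2}$ and $1$.

After increasing $U_j$ once more, Lemma 3 for stage $j$ gives
$$
\bar\ell(u)\le(\rho_{j-1}+2^{1-j})\,\varphi(u),\qquad U_j\le u\le U_{j+1}. \tag{9}
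$$
The factor in front is at most $2r+3$ and tends to $r$.

*Step 4: finite length.* We claim that
$$
\mathbb E\int_{u_0}^\infty\|D_u-V_u/u\|\,\frac{du}u<\infty. \tag{10}
$$
By (5), exact sampling from $(z,u')$ onwards contributes at most $C(1+\|z\|/u')$ in expectation. This covers stage $0$. The variable $\sup_u\|V_u\|/u$ is square integrable. So by Cauchy–Schwarz, the time after a failure in stage $j$ contributes $O(2^{-j/2})$.

Before failure, the interval $[U,2U]$ contributes at most $\|b_k-a_k\|+K/\sqrt U$. This has expectation $O(2^{-j})$.

Between $2U$ and $\tau$, we have $\|D_u-V_u/u\|\le u^{-1/3}+\|D_u-b_k\|$. By (7), $\|D_u-b_k\|\le3\,v_k\cdot(b_k-D_u)$ for large $U$. Optional stopping for $v_k\cdot\xi$ gives
$$
\mathbb E\int_{2U}^{u}\mathbf 1\{u'<\tau\}\,\|D_{u'}-b_k\|\,du'\le6u^{2/3}.
$$
After integration by parts, this period contributes $O(U_j^{-1/3})=O(2^{-j})$. Summing over $j$ proves (10).

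*Step 5: removing the memory.* Let $\bar D$ be the Markovian projection of $D_u$. By Jensen's inequality, $\|\bar D-D^*\|$ is at most the envelope, except on a null set for the marginals. Set $\bar D=D^*$ there. Then $\ell\le\bar\ell$ for the model with denoiser $\bar D$.

Its sampler $\bar V$ has the marginals of $V$, so by Jensen's inequality it also satisfies (10). Since
$$
d(\bar V_u/u)=(\bar D-\bar V_u/u)\,du/u+dB_u/u,
$$
the process $\bar V_u/u$ converges almost surely. Its limit has law $\nu$ by Step 2. Claim 2 follows from (9) and Theorem 1. For claim 3, take $U_1>1/t_1$. ∎

Moving a sample costs only order $\sqrt u$ in this construction. The leading cost comes from holding it in place, which takes a tube wide enough for the law of the iterated logarithm.

#### B.1.3 Theorem 3

*Proof.* Let $\bar u=1/t$ and $x=\log\bar u$. For large $\bar u$, (6) shows that $d_{\bar u}\ge r$ implies $A_{\bar u}\ge(1-3\varepsilon)r^2\bar u$, outside an event of probability $O(1/\bar u)$. This is uniform in the drift. Lemma 1 and $\varepsilon\to0$ give the upper bound.

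Now let $\pi=\hat\mu_{\rm data}$ and $0<c'<c$. Choose $b$ with a unique nearest training point $x_i$, such that $r'=\|b-x_i\|$ is slightly larger than $r$. Fix a large $u_1$. Set $D=b$ for $u\le u_1$ and on the tube
$$
\big\{u\ge u_1,\quad\|z-ub\|\le u^{2/3},\quad(b-x_i)\cdot(z-ub)\ge-c'\sqrt{\bar u}\big\},
$$
and set $D=D^*$ elsewhere.

Until it leaves the tube, $V_u-ub$ is a Brownian motion. The bound $u^{2/3}$ is ever violated with a probability that tends to zero as $u_1\to\infty$. The last constraint holds up to time $\bar u$ with probability tending to $\operatorname{erf}(c'/(\sqrt2r'))$. If both hold and $\bar u$ is large, then $d_{\bar u}\ge r$.

To bound $\ell$, we use the generator $\mathcal L$ and the function $\psi$ of Section B.2, for the line $z(u)=ub$. Put $\Psi=1+\bar u\,e^{c'\sqrt{\bar u}}\psi$. By (13), $\Psi\ge\bar u/\mathrm e$ on the tube. Then (13) and (14) give $(\mathcal L+\frac12\|\delta\|^2)\Psi\le C\Psi/u$ on $[u_1,\bar u]$. Since $A_{u_1}$ is bounded and $\mathbb E_{\mathbb P}\psi(V_{u_1},u_1)<\infty$, (12) yields
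$$
\ell(\bar u)\le c'\sqrt{\bar u}+O(\log\bar u).
$$
So the drift is admissible for large $\bar u$. Let $\bar u\to\infty$, and then $u_1\to\infty$, $c'\to c$ and $r'\to r$. ∎

#### B.1.4 Theorem 4

*Proof.* Let $\mathbb Q_J$ be the law of the sampler that uses $D^*$ until time $2^J$ and $D$ afterwards. Switching off the error preserves (a) and (b) with the same constants. The law of $V_{2^J}$ has a positive density under both $\mathbb Q$ and $\mathbb Q_J$. By the Markov property, the two laws of $(V_u)_{u\ge2^J}$ are therefore equivalent.

We first find a summable sequence $\eta_j$, independent of $J$, such that for large $J$
$$
\mathbb E_{\mathbb Q_J}\min\big(1,\sqrt{2^{-j}A_{2^j}}\big)\le\eta_j,\qquad j\ge J. \tag{11}
$$
Under (a), Lemma 1 with $x=j$ gives $\mathbb Q_J(A_{2^j}\ge y^22^j)\le e^{-j}+Cj^{-p}/y$. Bounding this probability also by $1$ and integrating over $y\in(0,1)$ gives $\eta_j=O(j^{-p}\log j)$.

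Under (b), we use the relative entropy method (Yau, 1991). We may assume $\gamma>1/(2\lambda)$. Inequality (4) with $F=\lambda u\|\delta\|^2$ reads
$$
2\lambda uE'(u)\le E(u)+Cu^\gamma,\qquad E(2^J)=0.
$$
Gronwall's lemma gives $E(u)\le C'u^\gamma$. So (11) holds with $\eta_j=O(2^{-j(1-\gamma)/2})$.

Now put
$$
\Delta_j=d_{2^j}+\max_{2^j\le u\le2^{j+1}}\|V_u/u-V_{2^j}/2^j\|.
$$
Under $\mathbb P$ we have $\Delta_j\le3\max_{t\le2^{-j}}\|W_t\|$, so $\mathbb E_{\mathbb P}\exp(c2^j\Delta_j^2)\le C$ for some $c>0$. Lemma 2 with $\varepsilon=1$ and $x=j$ gives
$$
\mathbb E_{\mathbb Q_J}\min(1,\Delta_j)\le C\big(\eta_{j+1}+\sqrt{j2^{-j}}+e^{-j}\big).
$$
The right side is summable. Hence $V_u/u$ converges to a point of $\mathcal S$ almost surely under $\mathbb Q_J$, and so also under $\mathbb Q$.

Let $\nu_J$ be the law of the limit under $\mathbb Q_J$. The same bound shows that the displacement after time $2^J$ tends to zero in probability as $J\to\infty$. At that time the state has law $p_{2^{-J}}$, so $\nu_J\to\pi$ weakly. Every open set that meets $\mathcal S$ thus has positive mass under some $\nu_J$. Since $\nu_J$ is equivalent to $\mu_{\rm sample}$, it has positive mass under $\mu_{\rm sample}$. ∎

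#### B.1.5 Theorem 5

*Proof.* Suppose that the integral diverges. Let $\|\delta\|\le C_0$ and $\omega_u=\omega(C_0\sqrt u)$. Inequality (4) with $F=\log\Phi(\sqrt u\|\delta\|)$ gives $(1+\omega_u)uE'\le E+C$. Hence
$$
\frac d{du}\log\frac{E(u)+C}u\le-\frac{\omega_u}{(1+\omega_u)u},
$$
and $E(u)=o(u)$. Now (4) with $F=ud_u^2/4$ gives $\mathbb E_{\mathbb Q}d_u^2\to0$.

Suppose that the integral converges. Then $\kappa(u)=\omega(\sqrt u/2)+u^{-1/2}$ tends to zero and $\int^\infty\kappa\,du/u<\infty$. Let $O$ be a unit ball with centre $b$ and $\operatorname{dist}(O,\mathcal S)\ge1$. Fix a large $u_1$, set $D=b$ for $u\le u_1$, and afterwards set
$$
\delta=(1-\kappa)(y-D^*)\mathbf 1_O(y),\qquad y=z/u .
$$
For $y\in O$, put $m=\mathbb E[\|y-X_0\|\mid X_t=y]\ge1$. Then $\|\delta\|\le(1-\kappa)m$. By the monotonicity of $\Phi$ and $\omega$,
$$
\log\Phi(\sqrt u\|\delta\|)\le\tfrac12(1+\kappa)(1-\kappa)^2um^2\le\tfrac12(1-\kappa)um^2 .
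$$
By Jensen's inequality, the loss at $u>u_1$ is at most
$$
1+(2\pi)^{-d/2}\int_{\|x\|\ge\sqrt u}e^{-\kappa\|x\|^2/2}dx .
$$
This tends to $1$ because $\kappa\ge u^{-1/2}$. For $u\le u_1$, the loss is bounded because $\delta$ is bounded.

Inside $O$ the sampler satisfies $d(V/u)=\kappa\,(D^*-V/u)\,du/u+dB/u$. If $u_1$ is large, then with probability close to one it is near $b$ at time $u_1$ and never leaves $O$ afterwards. So $\Phi$ does not detect $\mathcal S$. ∎

#### B.1.6 The corollaries

*Proof of Corollary 1.* The first part is Theorem 1. For the second, take the drift of Theorem 2. Jensen's inequality gives $\mathbb E_{\mathbb P}A_u\le2\ell(u)\le2(2r+3)\varphi(u)$. The training loss equals $\alpha\int_{1/t_1}^\infty u^{-\alpha-1}\,\mathbb E_{\mathbb P}A_u\,du$, which tends to zero with $t_1$. ∎

*Proof of Corollary 2.* We may assume $\varepsilon\le1/2$. Fix $\kappa'\in(\kappa,1)$. Since $\nabla\log p_t(X_t)=-\mathbb E[W_t\mid X_t]/t$,
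$$
t\|e(X_t,t)\|^2\le\kappa'^2\,\big\|\mathbb E[W_t/\sqrt t\mid X_t]\big\|^2+C't^{-1+2\varepsilon}.
$$
By Jensen's inequality, (b) holds for $1/2<\lambda<1/(2\kappa'^2)$. For $\kappa=1$, the drift $s=0$ is allowed, and it generates a measure with full support. ∎

### B.2 Proofs of the lemmas

*Proof of Lemma 1.* For a stopping time $\tau\le u$, we have $\mathbb E_{\mathbb Q}e^{-M_\tau}=\mathbb E_{\mathbb P}e^{A_\tau/2}\le e^{\ell(u)}$. Stopping when $-M$ reaches $\ell(u)+x$ gives the first bound. Outside that event, $A_u\ge a$ implies $\beta^*(a)<\ell(u)+x$. This gives the second. ∎

*Proof of Lemma 2.* We have $\mathbb E_{\mathbb Q}[e^F/Z_u]=\mathbb E_{\mathbb P}e^F$ and $\mathbb E_{\mathbb Q}\exp(\varepsilon M_u-\varepsilon^2A_u/2)\le1$. By Markov's inequality, outside an event of the stated probability, both $F\le M_u+A_u/2+x$ and $M_u\le\varepsilon A_u/2+x/\varepsilon$ hold. ∎

Lemma 3 needs some preparation. Let $\pi=\hat\mu_{\rm data}$ and $\mathcal L=\partial_u+D^*\cdot\nabla+\frac12\Delta$. Suppose that $\Psi\ge1$ is smooth and $(\mathcal L+\frac12\|\delta\|^2)\Psi\le g(u)\Psi$. By Itô's formula, $\Psi(V_u,u)\exp(A_u/2-\int^ug)$ is a $\mathbb P$-supermartingale. Hence
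$$
\mathbb E_{\mathbb P}\big[e^{(A_u-A_{u_1})/2}\mid\mathcal F_{u_1}\big]\le\Psi(V_{u_1},u_1)\exp\Big(\int_{u_1}^ug\Big). \tag{12}
$$

The posterior weights of the training points are $P_i(z,u)\propto\exp(x_i\cdot z-u\|x_i\|^2/2)$, and $D^*=\sum_iP_ix_i$. For $\theta\in\mathbb R^d$ and $y=z/u$, put
$$
h_\theta(z,u)=\frac{e^{\theta\cdot z-u\|\theta\|^2/2}}{\sum_ie^{x_i\cdot z-u\|x_i\|^2/2}}=\frac{e^{-u\|y-\theta\|^2/2}}{\sum_ie^{-u\|y-x_i\|^2/2}}.
$$
In the first quotient, $\partial_u+\frac12\Delta$ annihilates both the numerator and the denominator. The logarithmic gradient of the denominator is $D^*$. Therefore $\mathcal Lh_\theta=0$.

For a line $z(u)$ with slope $c$, let $\psi(z,u)=h_c(z,u)/h_c(z(u),u)$. Differentiating gives
$$
\nabla\log\psi=c-D^*,\qquad\frac{\mathcal L\psi}\psi=-\frac12\sum_iP_i(z(u),u)\,\|c-x_i\|^2\le0. \tag{13}
$$
Suppose that one training point carries all but $O(u^{-2})$ of the posterior weight, both at $z$ and at $z(u)$. If also $\|\delta\|\le\|c-D^*\|$ at $(z,u)$, then for large $u$
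$$
\mathcal L\psi/\psi+\tfrac12\|\delta\|^2\le1/u. \tag{14}
$$

The next lemma shows that several tubes cost about as much as one, provided harmonic functions separate them.

**Lemma 4.** *On an interval $[u_1,u_2]$ with $u_1\ge q$, let $\delta$ be bounded and vanish outside sets $\mathcal T_1,\dots,\mathcal T_q$. Let $G(u)\ge0$ be smooth and nondecreasing. Assume there are smooth positive functions $\psi_k$ and $H_{kl}$, $k\ne l$, such that*

1. *$\mathcal L\psi_k\le0$ everywhere, while on $\mathcal T_k$ we have $e^{-G}\le\psi_k\le1$ and (14) holds for $\psi_k$;*
2. *$\mathcal LH_{kl}=0$, with $H_{kl}\ge u^2e^G$ on $\mathcal T_k$ and $H_{kl}\le1$ on $\mathcal T_l$.*

*Then $\mathbb E_{\mathbb P}[e^{(A_u-A_{u_1})/2}\mid\mathcal F_{u_1}]\le2u^Ce^{G(u)}$ on the interval, where $C=3+2q\sup\|\delta\|^2$.*

*Proof.* Put $\Psi=1+\sum_k\Psi_k$, where
$$
\frac1{\Psi_k}=\frac1{ue^G\psi_k}+\frac1{u^2e^G}+\sum_{l\ne k}\frac1{H_{kl}},\qquad\vartheta_k=\frac{\Psi_k}{ue^G\psi_k}.
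$$
The function $(f_i)\mapsto(\sum_i1/f_i)^{-1}$ is concave, increasing and homogeneous of degree one. The chain rule therefore gives
$$
\mathcal L\Psi_k\le\big(G'+2/u+\vartheta_k\,\mathcal L\psi_k/\psi_k\big)\Psi_k\le(G'+2/u)\Psi_k .
$$
On $\mathcal T_k$ we have $\vartheta_k\ge(1+q/u)^{-1}$ and $\Psi_k\ge u/2$. Also $\Psi_l\le H_{lk}\le1$ there for $l\ne k$, so $\Psi-\Psi_k\le q\le2q\Psi_k/u$. Together with (14), this yields
$$
(\mathcal L+\tfrac12\|\delta\|^2)\Psi\le(G'+C/u)\Psi .
$$
The same inequality holds outside the tubes, where $\delta=0$. Since $\Psi(\cdot,u_1)\le2u_1^3e^{G(u_1)}$, the claim follows from (12). ∎

*Proof of Lemma 3.* We bound the conditional exponential moments after and before time $2U$, and multiply the bounds. Constants do not depend on $U$.

*After time $2U$.* On $\mathcal T_k$ we have $\|z/u-b_k\|\le u^{-1/3}$. So for large $U$, the point $x_{(k)}$ carries all but $O(e^{-cu})$ of the posterior weight. By (13), the function $\psi$ of the line $ub_k$ satisfies $|\log\psi-r_kv_k\cdot\xi|\le1$ on $\mathcal T_k$. Condition 1 of Lemma 4 thus holds with
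$$
\psi_k=e^{-r_kK\sqrt U-1}\psi,\qquad G(u)=(\max_kr_k)\big(\Gamma(u)+K\sqrt U\big)+2 .
$$
For $k\ne l$, genericity gives
$$
r_l\le\|b_l-x_{(k)}\|<\|b_l-b_k\|+r_k.
$$
Hence there is a point $\theta$ with $\|\theta-b_k\|<r_k$ and $\|\theta-b_l\|>r_l$. For some $c>0$, the function $H_{kl}=h_\theta$ is at least $e^{cu}$ on $\mathcal T_k$ and at most $e^{-cu}$ on $\mathcal T_l$. So condition 2 holds for large $U$. By Lemma 4, this period adds at most $G(u)+O(\log u)$ to $\ell$.

*Between $U$ and $2U$.* It remains to show that this period adds $O(\sqrt U)$. Write $\sigma=u/U$, and define
$$
f_{ki}(\sigma)=x_i\cdot\zeta_k(\sigma)-\tfrac\sigma2\|x_i\|^2,\qquad
\Lambda_{k,\theta}(\sigma)=\theta\cdot\zeta_k(\sigma)-\tfrac\sigma2\|\theta\|^2-\max_if_{ki}(\sigma).
$$
On $\mathcal T_k$ we have $\log h_\theta=U\Lambda_{k,\theta}(\sigma)+O(\sqrt U)$.

We claim that for $k\ne l$, every $\sigma_0\in[1,2]$ has a neighbourhood in $[1,2]$ on which
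$$
\Lambda_{k,\theta}(\sigma)\ge\alpha+c(\sigma-1),\qquad\Lambda_{l,\theta}(\sigma)\le\alpha-c(\sigma-1) \tag{15}
$$
for some $\theta$, $\alpha$ and $c>0$.

If $\zeta_k(\sigma_0)\ne\zeta_l(\sigma_0)$, let $\theta$ be a large multiple of $\zeta_k(\sigma_0)-\zeta_l(\sigma_0)$. Then $\Lambda_{k,\theta}(\sigma_0)>\Lambda_{l,\theta}(\sigma_0)$, and (15) follows by continuity.

Otherwise $\sigma_0=1$ and $a_k=a_l$. Let $x$ be the unique training point nearest to $a_k$. Near $\sigma=1$,
$$
\Lambda_{k,\theta}(\sigma)=\Lambda_{k,\theta}(1)+\tfrac{\sigma-1}2\big(\|x-c_k\|^2-\|\theta-c_k\|^2\big).
$$
The same holds for $l$, with the same value at $1$. Since $x,c_k,c_l$ are not collinear, there is a point $\theta$ with $\|\theta-c_k\|<\|x-c_k\|$ and $\|\theta-c_l\|>\|x-c_l\|$. This proves (15).

By compactness, there is a finite partition of $[1,2]$ into intervals on each of which (15) holds for all pairs. For fixed $k$, the affine functions $f_{ki}$ are distinct, because they differ at $\sigma=2$. Add their finitely many crossing points to the partition.

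Now remove all times within $C_0\sqrt U$ of $U\sigma$, for each partition point $\sigma$, including $1$ and $2$. Since $\delta$ is bounded, the removed times add $O(C_0\sqrt U)$ to $A$.

On each remaining interval we apply Lemma 4 with the constant $G=2K\sqrt U\max_{k,i}\|c_k-x_i\|$. Let $\psi_k$ be $e^{-G/2}$ times the function $\psi$ of the line $z_k$. By (13), $e^{-G}\le\psi_k\le1$ on $\mathcal T_k$. If $C_0$ is large, one training point carries all but $O(e^{-\sqrt U})$ of the posterior weight on this part of $\mathcal T_k$. So (14) holds.

Finally, take $H_{kl}=e^{-\alpha U}h_\theta$. Since $u-U\ge C_0\sqrt U$, inequality (15) gives condition 2 for large $C_0$. Condition 2 also shows that the tubes are disjoint there, so the envelope on $\mathcal T_k$ is indeed $\|c_k-D^*\|$.

Each interval adds $O(\sqrt U)$ to $\ell$, and the number of intervals does not depend on $U$. ∎
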